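# A universal second-order oracle inequality for the kernel distribution function estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandwidth selection for the kernel distribution function estimator in the uniform distance. For any mean-zero kernel with a bounded, compactly supported density, we construct a randomized data-driven bandwidth whose risk exceeds that of every bandwidth $h$ by at most $o(1)\{\omega(h)/n\}^{1/2}+O(n^{-1+\delta})$. Here $\omega$ is the modulus of continuity of the true distribution function and $\delta\in(0,1/4)$ is prescribed. The bound is uniform over all distributions. If there is a bounded density and the best bandwidth improves on the empirical estimator by an amount of larger order than $n^{-1+\delta}$, the selector recovers asymptotically all of that gain, along sample sizes of logarithmic density one. For the normal density and similarly smooth ones it does so along all sample sizes.

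*Keywords:* Data-dependent bandwidth; Distribution function; Kolmogorov distance; Oracle inequality; Second-order efficiency

## 1. Introduction

Let $F_n$ be the empirical distribution function of a sample $X_1,\dots,X_n$ from $F$. The kernel estimator of Nadaraya (1964) is

$$F_{nh}(x)=\int F_n(x-hz)\,\mathrm dL(z),\qquad h\ge0,$$

where $L$ is a fixed distribution function. Its consistency in the uniform norm $\|\cdot\|$ is well understood. Extending Yamato (1973), Chacón and Rodríguez-Casal (2010) showed that for continuous $F$ any bandwidth tending to zero will do, random or not. Their argument rests on the inequality

$$\|F_{nh}-\mathbb EF_{nh}\|\le\|F_n-F\|.\tag{1}$$

But $F_{n0}=F_n$ is already consistent. Smoothing improves accuracy only when the slack in (1) outweighs the bias. We ask whether the data can find the bandwidth that makes the most of this slack, without assumptions on $F$.

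For squared error and smooth $F$, the second-order benefit of smoothing goes back to Azzalini (1981) and Reiss (1981), and Bowman et al. (1998) showed that cross-validation attains it. For the uniform distance, the guarantees known to us for data-driven bandwidths concern the first order. Giné and Nickl (2009) and Mason and Swanepoel (2013) give adaptive and uniform in bandwidth limit theorems, in which $F_{nh}$ has the same limit as $F_n$. Hjort and Walker (2001) propose the largest $h$ that keeps $F_{nh}$ inside a Kolmogorov band. Selectors that need no smoothness are known in density estimation (Stone, 1984; Devroye and Lugosi, 1996), but their methods do not carry over. The uniform loss has no quadratic expansion to cross-validate, and an oracle inequality with a constant larger than one would lose the entire gain.

Our main result (Theorem 1) is an oracle inequality with constant one, valid for every $F$. Apart from a term $n^{-1+\delta}$, its error is a vanishing fraction of the scale on which smoothing acts. Theorem 2 and Corollary 1 deduce second-order efficiency for bounded densities, under the conditions stated there. The proofs are in Section 3.

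## 2. Main results

Throughout, $L$ has a bounded density vanishing outside $[-1,1]$, and $\int z\,\mathrm dL(z)=0$. Write

$$R_n(h)=\mathbb E\|F_{nh}-F\|,\qquad \omega(h)=\sup_x\{F(x+h)-F(x)\}.$$

The scale of the problem is given by the following bound, proved with Lemma 7:

$$R_n(0)-R_n(h)\le C\{\omega(h)/n\}^{1/2}+Cn^{-1}\log n.\tag{2}$$

### 2.1. The selector

A bootstrap estimate of $R_n(h)$ would replace the unknown bias by $F_{nh}-F_n$. This introduces noise on the very scale in (2). We remove the effect of that noise by deconvolution on one short block of quantiles at a time, and add up the corrections.

Fix $\delta\in(0,1/4)$, and for $n\ge3$ put

$$K=\lceil(\log n)^{1/5}\rceil,\qquad d=K^2,\qquad \varepsilon=\varepsilon_n=(\log n)^{-1/50}.$$

Fix an even probability density $\kappa$ whose characteristic function $\psi$ is infinitely differentiable and vanishes outside $[-1,1]$. Let $\eta$ be the signed measure on $\mathbb R^d$ with density $\prod_i\eta_1(w_i)$, where

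$$\eta_1(v)=\frac1{2\pi}\int\cos(vt)\,\psi(t/K)\,e^{t^2/2}\,\mathrm dt.$$

The convolution of $\eta_1$ with the standard normal density is $K\kappa(K\,\cdot)$. For a block $[a,a+\ell]\subset[0,1]$ and $w\in\mathbb R^d$, let

$$\beta^\ell_{a,w}(u)=\mathbb I(a\le u\le a+\ell)\sum_{i=1}^dw_i\frac{\sqrt{2\ell}}{\pi i}\sin\frac{\pi i(u-a)}\ell .$$

Given $h$, a distribution function $Q$ and a function $f$ on $[0,1]$, define

$$T_Qf(x)=\int f(Q(x-hz))\,\mathrm dL(z),\qquad D_Qf=T_Qf-f\circ Q.$$

For bounded $y$ put $\Phi_Q(y)=\mathbb E\|T_QB'+y\|$, the expectation being over a Brownian bridge $B'$ only. Set

$$\Psi(Q,\ell,y)=\Phi_Q(y)+\frac1\ell\int_0^{(1-\ell)_+}\!\!\int\big\{\Phi_Q(y+D_Q\beta^\ell_{a,w})-\Phi_Q(y)\big\}\,\eta(\mathrm dw)\,\mathrm da.$$

Let $\omega_n$ be the analogue of $\omega$ for $F_n$, and let $\hat\sigma_h=\omega_n(h)^{1/2}+n^{-1/2+\delta}$. We estimate $\sqrt nR_n(h)$ by

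$$\hat\rho(h)=\Psi\big(F_n,\;K\hat\sigma_h^2,\;\sqrt n(F_{nh}-F_n)\big).$$

From the grid $\mathcal H=\{(1+1/n)^j:j\in\mathbb Z\}$ we retain the finite set

$$\hat{\mathcal H}=\{h\in\mathcal H:\hat\sigma_h\le n^{-1/16},\ \hat\sigma_{nh}\ge3\hat\sigma_h\},$$

where the subscript $nh$ is the product of $n$ and $h$. Let the $E_h$ be independent standard exponential variables, independent of the data. The selector $\hat h$ is the minimizer over $\hat{\mathcal H}\cup\{0\}$ of

$$S(h)=\hat\rho(h)+2\varepsilon\hat\sigma_h\mathbb I(h>0)+\hat\sigma_h(\log n)^{-3}\log E_h .$$

**Remark 1.** The function $\eta_1$ is a deconvolution kernel, as in Stefanski and Carroll (1990). Estimating a nonsmooth functional through an unbiasedly estimable approximation is the idea of Lepski et al. (1999). Perturbing the scores to stabilize a minimizer is the "noisy max" device of differential privacy (Dwork and Roth, 2014). What has to be shown here is that local corrections add up correctly for a supremum, whatever the bias, and that reusing the data costs nothing at second order.

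### 2.2. A universal oracle inequality

**Theorem 1.** *There is a constant $C$, depending only on $L$, $\delta$ and $\kappa$, such that for every distribution function $F$ and every $n\ge3$,*

$$\mathbb E\|F_{n\hat h}-F\|\le\inf_{h\ge0}\Big\{R_n(h)+4\varepsilon_n\sqrt{\omega(h)/n}\Big\}+Cn^{-1+\delta}.\tag{3}$$

*Moreover, $\mathbb P\big(\|F_{n\hat h}-F\|>\|F_n-F\|+n^{-1/2}\big)\le Cn^{-2}$.*

**Remark 2.** Taking $h=0$ shows that $F_{n\hat h}$ never loses more than $Cn^{-1+\delta}$ to $F_n$. The second statement gives complete consistency for all $F$. This includes discontinuous $F$, for which no positive deterministic bandwidth is consistent (Chacón and Rodríguez-Casal, 2010, Theorem 1).

**Remark 3.** Averaging $F_{n\hat h}$ over the $E_h$ gives a nonrandomized estimator, which also satisfies (3) by Jensen's inequality.

### 2.3. Second-order efficiency

Let $G_n=R_n(0)-\inf_{h\ge0}R_n(h)$ be the gain of the best bandwidth. The fraction of it recovered by the selector is

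$$\mathrm{eff}_n=\frac{\mathbb E\|F_n-F\|-\mathbb E\|F_{n\hat h}-F\|}{G_n}.$$

**Theorem 2.** *If $F$ has a bounded density, there is a constant $C_F$ such that for $n\ge4$,*

$$\Big|\mathbb E\|F_{n\hat h}-F\|-\inf_{h\ge0}R_n(h)\Big|\le C_F\big(\varepsilon_nG_{\lfloor n/4\rfloor}+n^{-1+\delta}\big).$$

A set $\mathcal S\subset\mathbb N$ has logarithmic density one if $\sum_{n\in\mathcal S,\,n\le N}1/n\sim\log N$.

**Corollary 1.** *Let $F$ have a bounded density $f$.*

(i) *If $n^{1-\delta}G_n\to\infty$, then $\mathrm{eff}_n\to1$ along a set of logarithmic density one.*

(ii) *The condition in (i) holds if $f$ is Hölder continuous on $\mathbb R$ of order $\alpha\in(0,1]$ and $\delta<\alpha/(1+2\alpha)$.*

(iii) *If $f$ has a bounded second derivative and $\int_{\{f>0\}}(f'')^2/f<\infty$, then $G_n$ has exact order $n^{-9/14}$ and $\mathrm{eff}_n\to1$ as $n\to\infty$.*

**Remark 4.** In case (iii), bandwidths of the order $n^{-1/3}$ suggested by squared error gain only $O(n^{-2/3})=o(G_n)$, by (2). The uniform distance therefore needs its own selector.

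**Remark 5.** The selector shows what is attainable and is not proposed for practical use, since $\varepsilon_n$ decreases very slowly. We do not know the best possible $\varepsilon_n$, nor whether the exceptional sample sizes in (i) can be avoided.

## 3. Proofs

### 3.1. Notation and tools

Constants $C,c>0$ depend only on $L,\delta,\kappa$ unless otherwise indicated, and we may assume that $n$ exceeds such a constant. We write $a\lesssim b$ for $a\le n^{o(1)}b$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. These notions are uniform in $F$ and $h$. We write $|A|$ for Lebesgue measure and $|w|=\sum|w_i|$.

For a given $h$, put $T=T_F$, $D=D_F$ and

$$\sigma=\sigma_h=\omega(h)^{1/2}+n^{-1/2+\delta},\quad m=\sigma^2,\quad\ell=Km,\quad\beta_{a,w}=\beta^\ell_{a,w},\quad b=\sqrt n(\mathbb EF_{nh}-F).$$

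Note that $Tf(x)$ is an average of values of $f$ within distance $\omega(h)\le m$ of $F(x)$. Integration by parts gives $\int(1+|v|)^p|\eta_1(v)|\,\mathrm dv\le C_pe^{K^2}$. Hence, for each fixed $p$,

$$\int(1+|w|)^p\,|\eta|(\mathrm dw)\le(C_pe^{K^2})^{d}\lesssim1.\tag{4}$$

Write $F_n=U_n\circ F$, where $U_n$ is a uniform empirical distribution function, and let $\alpha_n(u)=\sqrt n\{U_n(u)-u\}$. Then

$$\sqrt n(F_{nh}-F)=T\alpha_n+b,\qquad\sqrt n(F_{nh}-F_n)=D\alpha_n+b.$$

By Komlós et al. (1975), on a suitable space there is a Brownian bridge $B$ with $\mathbb P\{\sqrt n\|\alpha_n-B\|>C\log n+t\}\le Ce^{-ct}$ for $t>0$. We take the $E_h$ independent of $(U_n,B)$, and define

$$\Lambda_h=\|TB+b\|,\qquad\rho(h)=\mathbb E\Lambda_h,\qquad Y_h=\Psi(F,\ell,b+DB).$$

Then $\rho(0)\le\mathbb E\|B\|<1$. By convexity and symmetry, $\rho(h)\ge\max(\|b\|,\mathbb E\|TB\|)$. Also

$$\mathbb E\sup_{h\ge0}\big|\sqrt n\|F_{nh}-F\|-\Lambda_h\big|\le Cn^{-1/2}\log n.\tag{5}$$

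By Bernstein's inequality, w.o.p. the empirical mass of every interval $I\subset[0,1]$ satisfies

$$\big|U_n(I)-|I|\big|\le(|I|/n)^{1/2}\log n+n^{-1}\log^2n.\tag{6}$$

On this event, $\sup_h|\hat\sigma_h-\sigma_h|\lesssim n^{-1/2}$.

We use three standard facts about $B$.

(B1) For $r\ge1/n$, the modulus of continuity $\operatorname{osc}(r)$ of $B$ has mean at most $C(r\log n)^{1/2}$, and $\operatorname{osc}(r)\le\sqrt r\log n$ w.o.p.

(B2) The location $\tau_+$ of the maximum of $B$ is uniform. The process $B(\tau_+)-B(\tau_++\cdot\bmod1)$ is a Brownian excursion (Vervaat, 1979), and so has the law of the modulus of a three-dimensional bridge. We denote by $\tau_0$ and $s_0$ the location and sign of the maximum of $|B|$. In particular, $\mathbb P(\tau_0\in I)\le2|I|$.

(B3) Let $\mathbb H$ be the space of absolutely continuous functions vanishing at 0 and 1, with squared norm $\int(g')^2<\infty$. Lipschitz functionals $X,X'$ on $C[0,1]$ have gradients in $\mathbb H$ almost surely, and for $p\geq 2$,

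$$\mathbb E|X(B)-\mathbb EX(B)|^p\le C_p\,\mathbb E\|\nabla X(B)\|_{\mathbb H}^p,$$

$$\operatorname{Cov}\{X(B),X'(B)\}=\int_0^1\mathbb E\langle\nabla X(B_t),\nabla X'(B)\rangle_{\mathbb H}\,\mathrm dt.$$

Here $B_t=tB+\sqrt{1-t^2}\tilde B$, with $\tilde B$ an independent copy of $B$ (Pisier, 1986; Houdré et al., 1998).

For continuous $f$ and $g$, the value $(Tf+Dg+y)(x)$ depends continuously on $F(x)$, on $y(x)$ and on the law of $F(x-hZ)$, where $Z\sim L$. By adjoining the limit points of these triples, we may assume that suprema over $x$ are attained. Maximizers are chosen measurably. By convexity, the derivative of $f\mapsto\|Tf+y\|$ at $B$ is almost surely $g\mapsto sTg(x)$, for any maximizer $x$ with sign $s$. The same holds with $D$ in place of $T$.

### 3.2. Near-maximizers

Let $W=TB+y$, where $y$ is bounded and nonrandom. Let $\tau$ be the value of $F$ at a maximizer of $|W|$, and put

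$$N(r)=\big\{v\in[0,1]:|W(x)|\ge\|W\|-\sqrt r\ \text{ for some $x$ with }|F(x)-v|\le r\big\}.$$

Ota (2026) bounds the diameter of near-maximizing sets uniformly over drifts. We need a bound for their measure, which is of smaller order. It must be free of logarithmic factors.

**Lemma 1.** *For all $F,h,y$, all $r>0$ with $r\ge\omega(h)$, and all $R\ge1$,*

$$\mathbb E|N(r)|\le Cr,\qquad\mathbb E\big|\{v\in N(r)\cap[3Rr,1-3Rr]:|v-\tau|\ge4Rr\}\big|\le CrR^{-1/3}.$$

**Proof.** For $s=\pm1$, let

$$\Gamma_s(v,r)=\|W\|-\sup\{sW(x):|F(x)-v|\le r\},\qquad\mathcal M(r)=\sum_s\int_0^1\mathbb P\{\Gamma_s(v,r)\le\sqrt r\}\,\mathrm dv .$$

Then $\mathbb E|N(r)|\le\mathcal M(r)\le2$.

Put $t=Rr$, and fix $s$ and $v\in[3t,1-3t]$. Let $g$ be the trapezoid equal to $\sqrt{t/2}$ on $[v-2t,v+2t]$ and to zero outside $[v-3t,v+3t]$. It has unit norm in $\mathbb H$, so $B=B^\circ+s\xi g$ with $\xi$ standard normal and independent of $B^\circ$.

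Increasing $\xi$ by $z$ raises $sW(x)$ by exactly $z\sqrt{t/2}$ if $|F(x)-v|\le r$. It changes $W$ by at most this amount elsewhere, and not at all if $|F(x)-v|\ge4t$. So, given $B^\circ$, the gap $\Gamma_s(v,r)$ is a nonincreasing, $\sqrt{2t}$-Lipschitz function $\Gamma(\xi)$.

If $\Gamma(\xi)\le\sqrt r$ and $j<\xi\le j+1$ for an integer $j\ge1$, then $\Gamma(0)\le4j\sqrt t$. The latter event is independent of $\xi$. Together with $\xi\ge0$, it implies $\Gamma_s(v,16j^2t)\le4j\sqrt t$. Thus, for integers $A\ge1$,

$$\sum_s\int_{3t}^{1-3t}\mathbb P\{\Gamma(\xi)\le\sqrt r,\ \xi>A\}\,\mathrm dv\le2\sum_{j\ge A}\mathbb P(\xi>j)\,\mathcal M(16j^2t).\tag{7}$$

First take $R=1$. If $\Gamma(A)\le\sqrt r$ and $\xi>A+2$, then $|\tau-v|<4r$. Hence

$$\mathbb P\{\Gamma(\xi)\le\sqrt r,\ \xi\le A\}\le\mathbb P\{\Gamma(A)\le\sqrt r\}\le\frac{\mathbb P(|\tau-v|<4r)}{\mathbb P(\xi>A+2)}.$$

Integrating, and adding the two end intervals, we get

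$$\mathcal M(r)\le C_Ar+2\sum_{j\ge A}\mathbb P(\xi>j)\,\mathcal M(16j^2r).$$

Choose $A$ with $32\sum_{j\ge A}j^2\,\mathbb P(\xi>j)\le1/2$. The finite number $\sup_{r'\ge r}\mathcal M(r')/r'$ is then at most $2C_A$. This proves the first bound.

Now let $R$ be arbitrary. If $|v-\tau|\ge4t$, then $\|W\|=\sup\{|W(x)|:|F(x)-v|\ge4t\}$, which depends only on $B^\circ$. The inequalities $0\le\Gamma(\xi)\le\sqrt r$ then confine $\xi$ to an interval of length $\sqrt{2/R}$. At any $z\le A$ with $\Gamma(z)\le\sqrt r$, the normal density is at most

$$(1+A)\,\mathbb P(\xi\ge z)\le(1+A)\,\mathbb P\{\Gamma(\xi)\le\sqrt r\mid B^\circ\}.$$

By this and (7), the second expectation in the lemma is at most

$$CArR^{-1/2}+CRr\sum_{j\ge A}j^2\,\mathbb P(\xi>j).$$

Take $A=\lceil R^{1/6}\rceil$. □

Put $r_w=100\ell(1+|w|)^2$. The function $D\beta_{a,w}$ is bounded by $\sqrt\ell|w|$ and vanishes unless $|F(x)-a|\le2\ell$. So if $a\notin N(r_w)$, adding it to $W$ changes neither the norm nor the maximizers. By Lemma 1 and (4), for each fixed $p$,

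$$\frac1\ell\int(1+|w|)^p\,\mathbb E|N(r_w)|\;|\eta|(\mathrm dw)\lesssim1.\tag{8}$$

The next lemma says that a drift which hardly increases the risk hardly moves the maximizer. Put $\theta=n^{-1/20}$ and $\zeta=\theta^{1/8}$. Call $(x,s)$ a *near-maximizer* if $sW(x)\ge\|W\|-\theta$.

**Lemma 2.** *Suppose that $\omega(h)$ and all jumps of $F$ are at most $4n^{-1/8}$, and that $\mathbb E\|W\|\le\mathbb E\|B\|+\theta$. Then, with probability at least $1-C\zeta$, every near-maximizer satisfies $s=s_0$ and $|F(x)-\tau_0|\le5\zeta$. In particular, for any interval $I$, some near-maximizer has $F(x)\in I$ with probability at most $C(|I|+\zeta)$.*

**Proof.** Let $\Theta(f)=\frac12(\|Tf+y\|+\|Tf-y\|)-\|f\|$. By symmetry, $\mathbb E\Theta(B)\le\theta$. Also $\Theta(B)\ge\|TB\|-\|B\|\ge-\operatorname{osc}(8n^{-1/8})$. Hence $\mathbb E|\Theta(B)|\le3\theta$.

Put $t=6\sqrt\theta$. For $v\in\zeta\mathbb Z\cap[3\zeta,1-3\zeta]$, let $g_v$ be the trapezoid equal to $t$ on $[v-2\zeta,v+2\zeta]$ and to zero outside $[v-3\zeta,v+3\zeta]$. Since $\|g_v\|_{\mathbb H}\le1$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give

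$$\mathbb P\{|\Theta(B\pm g_v)|>\sqrt\theta\}\le C\,\mathbb P\{|\Theta(B)|>\sqrt\theta\}^{1/2}\le C\zeta^2.$$

Outside an event of probability $C\zeta$, the following therefore hold.

- $|\Theta(B)|$ and all the $|\Theta(B\pm g_v)|$ are at most $\sqrt\theta$.
- $\tau_0\in[5\zeta,1-5\zeta]$ and $\operatorname{osc}(\zeta)+2t<\|B\|/2$. This uses (B1), (B2) and the bound $\mathbb P(\|B\|\le z)\le Ce^{-c/z^2}$.
- Every $u$ with $|B(u)|\ge\|B\|-2t$ is within $\zeta$ of $\tau_0$, so that $B(u)$ has sign $s_0$.

For the last item, apply Lemma 1 to $B$ itself, with $r=4t^2$ and $R=\zeta/(5r)$. An offending $u$ lies in $[\zeta,1-\zeta]$ by the second item, so the second set in Lemma 1 contains $[u-r,u+r]$. This has probability at most $CR^{-1/3}\le C\zeta$.

Now take $g=s_0g_v$ with $|v-\tau_0|\le\zeta$. Then $\|B-g\|\le\|B\|-t$. A near-maximizer violating the conclusion has $sTg(x)\le0$, and so $\|T(B-g)+y\|\ge\|W\|-\theta$. As $\|T(B-g)-y\|\ge\|TB-y\|-t$, we would obtain

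$$\Theta(B-g)-\Theta(B)\ge(t-\theta)/2>2\sqrt\theta,$$

contradicting the first item. The final statement follows from (B2). □

### 3.3. The useful bandwidths

Define the nonrandom sets

$$\mathcal H^*=\{h\in\mathcal H:\rho(h)\le\rho(0)-\varepsilon\sigma_h\},\qquad\mathcal H^+=\{h\in\mathcal H:\sigma_h\le2n^{-1/16},\ \sigma_{nh}\ge2\sigma_h\}.$$

**Lemma 3.** *The set $\mathcal H^+$ has at most $n^2$ elements, and $\mathcal H^*\subset\hat{\mathcal H}\subset\mathcal H^+$ w.o.p. For $h\in\mathcal H^*$, we have $\mathbb E|\Lambda_h-\Lambda_0|\lesssim\sigma(nm)^{1/6}$.*

**Proof.** Since $n^{-1/2}\le\sigma_h\le2$, the doubling condition shows that $\mathcal H^+$ is covered by $C\log n$ intervals $[h,nh]$. Each contains at most $Cn\log n$ grid points. The same argument shows that $\hat{\mathcal H}$ is always finite. By (6), the inclusions will follow once we show that every $h\in\mathcal H^*$ has $\sigma_h\le n^{-1/16}/2$ and $\sigma_{nh}\ge4\sigma_h$.

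Let $\mu(x)=F(x+h)-F(x-h)$, and let $\Sigma_k$ be a sum of $k$ independent variables with law $L$. Telescoping gives

$$|\mathbb EF(t-h\Sigma_k)-F(t)|\le kn^{-1/2}\sup_{|x'-t|\le kh}|b(x')|.$$

The density of $\Sigma_k$ vanishes outside $[-k,k]$ and, by the local limit theorem, is at most $Ck^{-1/2}$. Taking $t=x\pm h$, we obtain

$$\mu(x)\le2kn^{-1/2}\sup_{|x'-x|\le(k+1)h}|b(x')|+Ck^{-1/2}\omega((k+1)h).\tag{9}$$

With $k$ a large multiple of $\omega(h)^{-2}$, this yields

$$\rho(h)\ge\|b\|\ge c\sqrt n\,\omega(h)^3.\tag{10}$$

So $\sigma_h>n^{-1/16}/2$ implies $\rho(h)>1$, and $h\notin\mathcal H^*$.

Suppose next that $\sigma_{nh}<4\sigma_h$, so that $\omega(nh)\le16m$. Fix $x$, and let $P=\|TB+b\|+\|TB-b\|$. If $\mu(x)\le m/\log^4n$, then

$$P\ge2|B(F(x))|-2\operatorname{osc}(m/\log^4n).$$

Otherwise, (9) with $k=\lceil C\log^8n\rceil$ gives a point $x_1$ within $(k+1)h$ of $x$ such that $|b(x_1)|\ge c\sqrt n\,m/\log^{12}n$. By the pigeonhole principle, some $x_2\in[x+h,x+(n-1)h]$ has $|b(x_2)|\le\sqrt n\mu(x_2)\le Cm/\sqrt n$. Evaluating the two norms at these two points, in the better order, gives

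$$P\ge2|B(F(x))|-2\operatorname{osc}(16m)+c\sqrt n\,m/\log^{12}n .$$

Here $\sqrt n\,m\ge n^\delta\sigma$. Taking the supremum over $x$ and then expectations, (B1) gives $\rho(h)\ge\rho(0)-C\sigma/\log n$. Again $h\notin\mathcal H^*$.

For the last assertion, note that for $|z|\le1$ the integral $\int_x^{x+kh}\{F(t-hz)-F(t)\}\,\mathrm dt$ differs from $hz\{F(x)-F(x+kh)\}$ by at most $2hm$. Since $L$ has mean zero, the average of $b$ over $[x,x+kh]$ is at most $2\sqrt n\,m/k$ in absolute value. For either sign $s$, this interval thus contains a point where $sb\ge-2\sqrt n\,m/k$. It follows that

$$\Lambda_h-\Lambda_0\ge-\operatorname{osc}((k+1)m)-2\sqrt n\,m/k.$$

Take $k=\lceil(nm)^{1/3}\rceil$. As $\rho(h)\le\rho(0)$, we get $\mathbb E|\Lambda_h-\Lambda_0|\le2\mathbb E(\Lambda_h-\Lambda_0)_-\lesssim\sigma(nm)^{1/6}$. □

### 3.4. The risk estimate

**Lemma 4.** *W.o.p., $|\hat\rho(h)-Y_h|\lesssim n^{-1/2}$ for all $h\in\mathcal H^+\cup\{0\}$.*

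**Proof.** Condition on $(U_n,B)$, and assume (6) and $\|\alpha_n-B\|\lesssim n^{-1/2}$. We first construct bridges $B',B''$ with $\|B''\circ U_n-B'\|\lesssim n^{-1/2}$ w.o.p.

For each dyadic interval $I=[u,v]$ of length at least $n^{-1}\log^4n$, let $e_I$ be the tent on $I$ with peak at the midpoint. Let $\tilde e_I$ be the tent on $[U_n(u),U_n(v)]$ with peak at $U_n((u+v)/2)$. Normalize both in $\mathbb H$, so that each family is orthonormal. The height of $\tilde e_I$ is $\{pq/(p+q)\}^{1/2}$, where $p,q$ are the empirical masses of the halves of $I$. By (6), the function $\tilde e_I\circ U_n-e_I$, which vanishes off $I$, is bounded by $Cn^{-1/2}\log n$.

Give $B'$ and $B''$ the same Gaussian coefficients along the two families. There are $O(\log n)$ levels, and the remainders are bridges on intervals of length $\lesssim1/n$. This gives the coupling. Consequently,

$$W=TB'+b+DB\quad\text{and}\quad\hat W=T(B''\circ U_n)+b+D\alpha_n$$

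satisfy $\|\hat W-W\|\lesssim n^{-1/2}$ w.o.p. This deals with the first term of $\Psi$, and with $h=0$.

For the second term, let $\hat\ell=K\hat\sigma_h^2$. Let $A$ interpolate $U_n$ linearly at equally spaced knots, with spacing in $[\ell,2\ell]$. By (6), there is $\chi\lesssim(n\ell)^{-1/2}$ such that $A'=1+O(\chi)$, $\hat\ell/\ell=1+O(\chi)$, and

$$U_n(u)-A(v)=u-v+O(\chi\ell)\qquad\text{for }|u-v|\le2\ell.$$

Hence $\hat\beta=\beta^{\hat\ell}_{A(v),w}\circ U_n$ vanishes off $[v-2\ell,v+2\ell]$, and $\|\hat\beta-\beta_{v,w}\|\le C\chi\sqrt\ell|w|$.

Substitute $a=A(v)$ in the integral defining $\hat\rho(h)$. The integrands to be compared are

$$\|\hat W+D\hat\beta\|-\|\hat W\|\quad\text{and}\quad\|W+D\beta_{v,w}\|-\|W\|.$$

Both are bounded by $2\sqrt\ell|w|$. On the coupling event, both vanish unless $v\in N(r_w)$, and they differ by $\lesssim n^{-1/2}(1+|w|)$. The factor $A'(v)/\hat\ell$ equals $\{1+O(\chi)\}/\ell$, and the upper limits of integration differ by $O(\chi\ell)$. Since $\chi\sqrt\ell\lesssim n^{-1/2}$, the result follows from (4) and (8). □

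Call $h\in\mathcal H^+$ *moderate* if $\rho(h)\le\rho(0)+\theta/2$.

**Lemma 5.** *If $h$ is moderate, then $|\mathbb EY_h-\rho(h)|\le CK^{-1/9}\sigma$.*

**Proof.** Let $W=TB'+b$, with $B'$ independent of $B$. Draw an independent offset uniformly from $[0,\ell)$. Consider the blocks $J=[a,a+\ell]\subset[0,1]$ with $a$ congruent to the offset modulo $\ell$.

The $d$ sine functions of a block are orthonormal in $\mathbb H$. The corresponding coefficient vector $\xi_J$ of $B$ is therefore standard normal and independent of $B-\beta_{a,\xi_J}$. Let $\vartheta$ be a further independent vector, with independent coordinates of density $K\kappa(K\,\cdot)$, and put $B_J=B-\beta_{a,\xi_J}+\beta_{a,\vartheta}$. The convolution property of $\eta_1$ gives $\mathbb EY_h=\mathbb EX$, where

$$X=\|W+DB\|+\sum_J\big(\|W+DB_J\|-\|W+DB\|\big).$$

We must compare $X$ with $\|W\|$. Divide $[0,1]$ into closed cells $I$ of equal length in $[m/2,m]$, and put

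$$\sigma\Delta_I=\|W\|-\sup_{F(x)\in I}|W(x)|,\qquad\sigma M_I=\sup_{F(x)\in I}\max\big\{|DB(x)|,\max_J|DB_J(x)|\big\}.$$

Write $\mathbb E_1$ for expectation given $B'$ and the offset. At most two blocks are within distance $m$ of a given cell. The Gaussian process $B-\beta_{a,\xi_J}$ has increment variances at most $|u-v|$. Also $\|\beta_{a,\vartheta}\|\le\sqrt\ell\sum_i|\vartheta_i|/i$, which has $L^5$ norm at most $C\sigma K^{-1/2}\log K$. Thus $\mathbb E_1M_I^5\le C$. If $I^*$ is a cell containing $\tau$, then

$$\Xi_I=(M_I+M_{I^*}-\Delta_I)_+\quad\text{satisfies}\quad\mathbb E_1\Xi_I\le C(1+\Delta_I)^{-4}.$$

Put $R=K^{1/3}$. Call a cell *close* if it is within distance $Rm$ of $\tau$, and *far* otherwise. Let $X'$ be $X$ with every supremum restricted to those $x$ for which $F(x)$ lies in a close cell.

*The far cells.* Each restriction lowers a supremum by at most $\sigma\sum_{\text{far}}\Xi_I$. We use this for the first term of $X$, and for the at most two blocks within distance $m$ of a close cell.

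For any other block $J$, the term in $X'$ is zero. The two functions in the corresponding term of $X$ agree off the cells within distance $m$ of $J$, and their supremum off those cells is at least $\|W\|-\sigma M_{I^*}$. The absolute value of that term is thus at most the sum of $\sigma\Xi_I$ over those cells. Altogether,

$$|X-X'|\le C\sigma\sum_{\text{far}}\Xi_I.$$

For $\lambda\ge1$, a cell with $\Delta_I\le\lambda$ is contained in $N(\lambda^2m)$. We claim that the expected number of far cells of this kind is at most $C\lambda^3R^{-1/3}$. If $4\lambda^2>R$, this follows from the first bound in Lemma 1. Otherwise use the second bound, with $R/(4\lambda^2)$ in place of $R$. It leaves out at most $CR$ cells next to 0 and 1, and these contribute at most $CR\zeta$ by Lemma 2. This proves the claim. Summing over dyadic $\lambda$ gives

$$\mathbb E|X-X'|\le CR^{-1/3}\sigma=CK^{-1/9}\sigma.$$

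*The close cells.* Suppose that the $m$-neighbourhood of the close cells is interior to a single block $J$. Then $X'$ is the restricted supremum of $|W+DB_J|$. On $J$, the process $B_J$ is the sum of three terms: the chord of $B$, the function $\beta_{a,\vartheta}$, and the tail beyond $d$ of the sine series of a bridge of length $\ell$. By Dudley's entropy bound, this tail has expected norm at most $C(\ell\log d/d)^{1/2}$. Therefore

$$\mathbb E_1\big|X'-\|W\|\big|\le m\ell^{-1/2}+C\sigma K^{-1/2}\log K+C(\ell\log d/d)^{1/2}\le CK^{-1/3}\sigma.$$

If there is no such block, then $|X'-\|W\||\le5\sigma\sum_{\text{close}}M_I$, whose conditional mean is at most $CR\sigma$. By the uniform offset and Lemma 2, this case has probability at most $C(R/K+\zeta)$. It also contributes at most $CK^{-1/3}\sigma$. □

**Lemma 6.** *For $h\in\mathcal H^+$, we have $|Y_h-\rho(h)|\lesssim\sigma$ w.o.p. If $h$ is moderate, the gradient $\gamma_h\in\mathbb H$ of $Y_h$, as a functional of $B$, satisfies $\|\gamma_h\|\lesssim m$ almost surely. In that case, w.o.p.,*

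$$\sup_{|u-v|\le12\zeta}|\gamma_h(u)-\gamma_h(v)|\lesssim m\zeta^{1/4}\qquad\text{and}\qquad|Y_h-\mathbb EY_h|\le\sigma\zeta^{1/9}.$$

**Proof.** Condition on $B$, and let $W=TB'+b+DB$. By (8), the second term of $\Psi$ is $\lesssim\sigma$ in absolute value. The first term differs from $\rho(h)$ by at most $\|DB\|$, and $\|DB\|\le\sigma\log n$ w.o.p. This proves the first assertion.

Let $(x_*,s_*)$ be a signed maximizer of $W$, and $(x_{a,w},s_{a,w})$ one of $W+D\beta_{a,w}$. Choose them equal when $a\notin N(r_w)$. The derivative of $Y_h$ in direction $g$ is $\int Dg\,\mathrm d\nu$, where

$$\nu=\mathbb E\Big[s_*\delta_{x_*}+\frac1\ell\int_0^{1-\ell}\!\!\int(s_{a,w}\delta_{x_{a,w}}-s_*\delta_{x_*})\,\eta(\mathrm dw)\,\mathrm da\Big].$$

Here $\delta_x$ is a point mass and the expectation is over $B'$. By (8), $\nu$ has total variation $\lesssim1$.

If $h$ is moderate and $\|DB\|\le\sigma\log n$, then Lemma 2 applies to $W$. Let $I$ be an interval with $|I|\le14\zeta$, and let $\mathcal E$ be the event that some near-maximizer has $F(x)\in I$. Then $\mathbb P(\mathcal E)\le C\zeta$. Lemma 1 with $R=\zeta^{-3/4}$ gives, for $r\ge m$,

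$$\mathbb E\{|N(r)|\,\mathbb I(\mathcal E)\}\le14Rr\,\mathbb P(\mathcal E)+CrR^{-1/3}\le Cr\zeta^{1/4}.$$

If $r_w\le\theta^2$, then $(x_{a,w},s_{a,w})$ is a near-maximizer of $W$. The other values of $w$ have $|w|\ge n^{1/100}$, and contribute negligibly by (8). Hence

$$|\nu|\{x:F(x)\in I\}\lesssim\zeta^{1/4}.\tag{11}$$

We can write $Dg(x)=\int_0^1g'(v)k_x(v)\,\mathrm dv$, with $|k_x(v)|\le\mathbb I(|v-F(x)|\le m)$. Thus $\gamma_h'=q-\int_0^1q$, where $q=\int k_x\,\nu(\mathrm dx)$.

We always have $\|q\|\lesssim1$ and $\int|q|\lesssim m$, so that $\|\gamma_h\|\lesssim m$ and $\|\gamma_h\|_{\mathbb H}^2\lesssim m$. Under (11), we also have $\|q\|\lesssim\zeta^{1/4}$, and $\int_I|q|\lesssim m\zeta^{1/4}$ for intervals with $|I|\le12\zeta$. This gives the bound on the increments of $\gamma_h$, and shows that $\|\gamma_h\|_{\mathbb H}\lesssim\sigma\zeta^{1/8}$ w.o.p. The last assertion follows from (B3) and Markov's inequality, since $p$ is arbitrary. □

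### 3.5. Proofs of the main results

**Proof of Theorem 1.** *Step 1: the scores.* W.o.p., $|\log E_h|\le\log^2n$ throughout $\mathcal H^+\cup\{0\}$. Note also that $K^{-1/9}=o(\varepsilon)$ and $Y_0=\rho(0)$. By Lemmas 3–6, w.o.p.

$$S(0)=\rho(0)+o(\varepsilon\sigma_0),\qquad S(h)=\rho(h)+\{2+o(1)\}\varepsilon\sigma_h\tag{12}$$

for all moderate $h\in\hat{\mathcal H}$, while $S(h)\ge\rho(0)+\theta/4$ for the other $h\in\hat{\mathcal H}$. So, w.o.p., $\hat h$ is the minimizer of $S$ over $\mathcal H_0=\mathcal H^*\cup\{0\}$. On that set $\|b\|\le\rho(0)<1$. Together with (1), this proves the second statement of the theorem.

Put $t_h=\sigma_h/\log^3n$, and let $h^\circ$ minimize over $\mathcal H_0$ the scores

$$S^\circ(h)=Y_h+2\varepsilon\sigma_h\mathbb I(h>0)+t_h\log E_h .$$

W.o.p., $\max_{\mathcal H_0}|S-S^\circ|\le e_n$ for a nonrandom $e_n\lesssim n^{-1/2}$. In particular, $S^\circ$ also satisfies (12). Therefore

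$$\mathbb E\{\rho(h^\circ)+\varepsilon\sigma_{h^\circ}\}\le\min_{h\in\mathcal H_0}\{\rho(h)+3\varepsilon\sigma_h\}+C\sigma_0.\tag{13}$$

The selected bandwidth and the loss depend on the same data. Steps 2–4 show that nevertheless

$$|\mathbb E\Lambda_{\hat h}-\mathbb E\rho(h^\circ)|\le\varepsilon\,\mathbb E\sigma_{h^\circ}.\tag{14}$$

This is clear if $\mathcal H^*$ is empty, so assume that it is not. All jumps of $F$ are then at most $4n^{-1/8}$, and Lemma 2 applies to $TB+b$ for every $h\in\mathcal H_0$. We omit negligible additive terms below.

*Step 2: the selection probabilities.* Put

$$\lambda_h(z)=\exp\big[\{z-Y_h-2\varepsilon\sigma_h\mathbb I(h>0)\}/t_h\big],\qquad\lambda=\sum_{h\in\mathcal H_0}\lambda_h.$$

As functions of $Y=(Y_h)$, the probabilities $p_h=\mathbb P(h^\circ=h\mid B)$ and their derivatives are

$$p_h=\int\frac{\lambda_h}{t_h}e^{-\lambda}\,\mathrm dz,\qquad a_{hk}:=\frac{\partial p_h}{\partial Y_k}=\int\frac{\lambda_h\lambda_k}{t_ht_k}e^{-\lambda}\,\mathrm dz\quad(h\ne k).$$

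Differentiating $p_k$, and using $\sum_hp_h=1$, gives

$$\sum_{h\ne k}a_{hk}=-\frac{\partial p_k}{\partial Y_k}\le\frac{p_k}{t_k}.\tag{15}$$

Let $\bar p_h$, $\bar a_{hk}$ and $\bar\lambda$ be the values at $\mathbb EY$. Consider the box in which $|Y_h-\mathbb EY_h|\le t_h/\log^3n$ for all $h$. On this box, $p_h$ and $a_{hk}$ are within a factor 2 of $\bar p_h$ and $\bar a_{hk}$. Indeed, where $\bar\lambda\le\log^2n$ the integrands change by a factor $1+o(1)$. The remaining range is negligible, because $\lambda_h\,\mathrm dz/t_h\le\mathrm d\lambda$ and $\lambda_k/t_k\le n\lambda$.

By Lemma 6, w.o.p. $Y$ lies in the box, and stays there if any coordinate is shifted by at most $2e_n$. In particular, $\sum_h\bar p_h\sigma_h\le2\,\mathbb E\sigma_{h^\circ}$.

*Step 3: from $\hat h$ to $h^\circ$.* On the events of Step 1, $\mathbb I(\hat h=h)\ne\mathbb I(h^\circ=h)$ implies

$$\Big|S^\circ(h)-\min_{k\ne h}S^\circ(k)\Big|\le2e_n.$$

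By (15), the conditional probability of this given $B$ is w.o.p. at most $8e_n\bar p_h/t_h$. Subtract $\Lambda_0$ from both losses and apply Lemma 3. Since $n\sigma_h^2\ge n^{2\delta}$,

$$|\mathbb E\Lambda_{\hat h}-\mathbb E\Lambda_{h^\circ}|\le\sum_{h\in\mathcal H^*}\frac{8e_n\bar p_h}{t_h}\,\mathbb E|\Lambda_h-\Lambda_0|\lesssim n^{-2\delta/3}\sum_h\bar p_h\sigma_h.$$

*Step 4: decorrelation.* By (B3) and the equality in (15),

$$\mathbb E\Lambda_{h^\circ}-\mathbb E\rho(h^\circ)=\sum_h\operatorname{Cov}(p_h,\Lambda_h)=\int_0^1\sum_k\sum_{h\ne k}\mathbb E\big[a_{hk}\langle\gamma_k,\nabla\Lambda_h-\nabla\Lambda_k\rangle_{\mathbb H}\big]\,\mathrm dt.$$

Here $a_{hk}$ and $\gamma_k$ are evaluated at $B_t$, the gradients of the losses are evaluated at $B$, and $\gamma_0=0$.

Fix $h$ and $k$. By Lemma 2, outside an event of probability $C\zeta$, both $\langle\gamma_k,\nabla\Lambda_h\rangle_{\mathbb H}$ and $\langle\gamma_k,\nabla\Lambda_k\rangle_{\mathbb H}$ are $s_0$ times an average of $\gamma_k$ over $[\tau_0-6\zeta,\tau_0+6\zeta]$. By Lemma 6, their difference is then w.o.p. $\lesssim\sigma_k^2\zeta^{1/4}$, and it is always $\lesssim\sigma_k^2$. Moreover, $a_{hk}\le2\bar a_{hk}$ w.o.p. and $a_{hk}\le n$ always. Using (15), we get

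$$|\mathbb E\Lambda_{h^\circ}-\mathbb E\rho(h^\circ)|\lesssim\zeta^{1/4}\sum_k\sigma_k^2\sum_{h\ne k}\bar a_{hk}\lesssim\zeta^{1/4}\sum_k\bar p_k\sigma_k.$$

Steps 3 and 4 each save a power of $n$, so (14) follows.

*Step 5: conclusion.* If $h\in\mathcal H\setminus\mathcal H^*$, then $\rho(0)+3\varepsilon\sigma_0\le\rho(h)+4\varepsilon\sigma_h$. Hence (5), (13) and (14) give (3) with the infimum taken over $\mathcal H\cup\{0\}$. For any $h>0$, choose $h'\in\mathcal H$ with $h'\le h\le(1+1/n)h'$. Then $\omega(h')\le\omega(h)$ and $\|F_{nh'}-F_{nh}\|\le\|L'\|/n$, which completes the proof. □

The last lemma measures the slack in (1) in the Gaussian model.

**Lemma 7.** *The quantity $V(h)=\rho(0)-\mathbb E\|TB\|$ is at most $C\omega(h)^{1/2}$, and (2) holds. If $F$ is continuous, then $V(h)\ge c_F\sqrt h$ for $h\le1$.*

**Proof.** For $h>0$, some $x$ has $|F(x)-\tau_0|\le\omega(h)$. Thus

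$$\|B\|-\|TB\|\le\sup_{|v-\tau_0|\le2\omega(h)}|B(v)-B(\tau_0)|.$$

By (B2), applied to $B$ and $-B$, the right side has mean at most $C\omega(h)^{1/2}$. Since $\rho(0)-\rho(h)\le V(h)$, inequality (2) follows from (5).

Now let $F$ be continuous, and put $A_t=\{u:|B(u)|\ge\|B\|-t\}$. Choose $a>0$ so that $A_a\subset I=[a,1-a]$ with probability at least $3/4$. Given $B(u)=z>-t$, the probability that $\max B\le z+t$ is

$$\big\{1-e^{-2t(z+t)/u}\big\}\big\{1-e^{-2t(z+t)/(1-u)}\big\}.$$

Hence $\mathbb P(u\in A_t)\le Ct^2$ for $u\in I$ and $t\le a$. Since $\{x:F(x)\in I\}$ is bounded,

$$\mathbb E\sup_x\int\mathbb I\{F(x-hz)\in A_t\cap I\}\,\mathrm dL(z)\le\frac Ch\,\mathbb E|\{x:F(x)\in A_t\cap I\}|\le\frac{C_Ft^2}h .$$

Take $t$ to be a sufficiently small multiple of $\sqrt h$. With probability at least $1/2$, every average defining $TB$ then gives weight at most $1/2$ to $A_t$, so that $\|B\|-\|TB\|\ge t/2$. This difference is always nonnegative, and the result follows. □

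**Proof of Theorem 2.** For real $t\ge0$, let

$$\rho_t(h)=\mathbb E\|TB+\sqrt t\,(\mathbb EF_{nh}-F)\|,\qquad\mathcal G(t)=\sup_{h\ge0}\{\rho(0)-\rho_t(h)\}.$$

Neither depends on $n$. By convexity and symmetry, $\mathcal G$ is nonincreasing. By (5), $\mathcal G(n)=\sqrt nG_n+O(n^{-1/2}\log n)$.

Suppose that $\rho(h)\le\rho(0)$. Convexity gives

$$\rho_{n/4}(h)\le\tfrac12\{\rho(h)+\mathbb E\|TB\|\}\le\rho(0)-\tfrac12V(h),$$

so $V(h)\le2\mathcal G(n/4)$. By (10), such bandwidths tend to zero uniformly as $n\to\infty$. Since $\omega(h)\le C_Fh$, Lemma 7 gives, for large $n$,

$$\omega(h)^{1/2}\le C_F\,\mathcal G(n/4).$$

This applies to all $h\in\mathcal H_0$, and to bandwidths approaching $\inf_h\rho(h)$. Use (3) for the upper bound and (14) for the lower bound, together with (5). We obtain

$$\Big|\mathbb E\|F_{n\hat h}-F\|-\inf_hR_n(h)\Big|\le C_F\big\{\varepsilon n^{-1/2}\mathcal G(n/4)+n^{-1+\delta}\big\}.\tag{16}$$

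The theorem follows because $\mathcal G(n/4)\le\mathcal G(\lfloor n/4\rfloor)$. □

**Proof of Corollary 1.** In this proof, constants may depend on $F$.

(i) The hypothesis gives $\mathcal G(n)\sim\sqrt nG_n$, and $\mathcal G(t)\ge t^{-1/2}$ for large $t$. Hence

$$\int_8^N\log\frac{\mathcal G(t/8)}{\mathcal G(t)}\,\frac{\mathrm dt}t=\int_1^8\log\mathcal G(t)\,\frac{\mathrm dt}t-\int_{N/8}^N\log\mathcal G(t)\,\frac{\mathrm dt}t\le C\log N.$$

For $t\in[n,n+1]$, the ratio on the left is at least $\mathcal G(n/4)/\mathcal G(n)\ge1$. So the integers with $\mathcal G(n/4)>\varepsilon_n^{-1/2}\mathcal G(n)$ have logarithmic density zero. Along the others, (16) gives $\mathrm{eff}_n\to1$.

(ii) Since $L$ has mean zero, $\|b\|\le C\sqrt n\,h^{1+\alpha}$. By Lemma 7,

$$\mathcal G(n)\ge\sup_{h\le1}\big(c\sqrt h-C\sqrt n\,h^{1+\alpha}\big)\ge cn^{-1/(2+4\alpha)}.$$

Thus $G_n\ge cn^{-1+\alpha/(1+2\alpha)}$ for large $n$.

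(iii) The assumptions imply that $f'$ vanishes at $\pm\infty$, and that $f''=0$ almost everywhere on $\{f=0\}$. So $g(u)=\int_0^u(f''/f)\circ F^{-1}$ is a nonzero element of $\mathbb H$ with $g\circ F=f'$. Put $t=\frac12\sqrt n\,h^2\int z^2\,\mathrm dL(z)$. Taylor's formula gives $\|b-tTg\|\le Cth$. With $J_h(t)=\mathbb E\|T(B+tg)\|$, we therefore have

$$\rho(0)-\rho(h)=V(h)-\{J_h(t)-J_h(0)\}+O(th).$$

The function $J_h$ is even and convex. By the Cameron–Martin formula it is smooth, and $J_h''\to J_0''$ locally uniformly as $h\to0$. Also $J_0''(0)>0$: conditioning on the component of $B$ orthogonal to $g$ represents $J_0$ as an average of Gaussian convolutions of convex functions that are not affine. For small $h$, it follows that

$$c\min(t^2,t)\le J_h(t)-J_h(0)\le Ct^2.$$

By (10), only small $h$ matter. By Lemma 7, $V(h)$ has exact order $\sqrt h$. Thus $\rho(0)-\rho(h)$ is negative when $t\ge1$, and otherwise lies between $c\sqrt h-Cnh^4$ and $C\sqrt h-cnh^4$. Maximizing shows that $\mathcal G(n)$ has exact order $n^{-1/7}$. Hence $G_n$ has exact order $n^{-9/14}$, and Theorem 2 gives $\mathrm{eff}_n\to1$. □
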